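# Reproducing the error distribution of nested scrambling with linear storage

Claude

*Autonomous unpublished manuscript*

This paper shows that the error distribution of nested uniform scrambling can be reproduced without storing its exponentially many permutations. For each base $b$, dimension $d$ and tolerance $0<\epsilon\le 1/2$ we construct a scramble whose first $K$ digits require $O\bigl(d(K+\sqrt{K\log^3(d/\epsilon)})\bigr)$ random bits, with a constant depending only on $b$. For every point set and every measurable integrand, the distribution function of the estimate is uniformly within $\epsilon$ of the one under nested uniform scrambling. The mean squared $L^2$ discrepancy, and the mean and variance for square integrable integrands, are reproduced exactly. When $\log(d/\epsilon)\le K^{1/3}$ the storage is $O(dK)$, as for a digital shift, and this order is best possible. Limit theorems for the nested scrambling estimate carry over as $\epsilon\to0$.

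Categories and Subject Descriptors: G.1.4 [**Mathematics of Computing**]: Numerical Analysis—*Multidimensional (multiple) quadrature*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Central limit theorem, Derandomization, Quasi-Monte Carlo, Scrambling

## 1. INTRODUCTION

The aim of this paper is to find out how much must be stored in order to scramble a quadrature rule. Inexpensive scrambles are known to match nested uniform scrambling in mean and variance. We show that an inexpensive scramble can match the entire distribution of the error, to within a prescribed tolerance, for all rules and integrands at once.

The setting is the approximation of $I=\int_{[0,1)^d}f(x)\,dx$ by $\hat I=(1/n)\sum_{i=0}^{n-1}f(x_i)$. The $x_i$ are obtained by randomly permuting the base $b$ digits of points $a_i$, which usually form a net. The nested uniform scrambling of Owen [1995] draws a separate permutation for each string of leading digits. The resulting estimate is unbiased. For smooth $f$ and $(0,m,d)$–nets its variance is $O(n^{-3}(\log n)^{d-1})$ [Owen 1997], and under a nondegeneracy condition it is asymptotically normal [Loh 2003]. The price is on the order of $db^{K-1}$ permutations for $K$ digits.

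The random linear scrambling of Matoušek [1998] stores $O(dK^2)$ digits, and the $i$-binomial scrambling of Tezuka and Faure [2003] stores $O(dK)$. Both give each pair of points the distribution it has under nested uniform scrambling. Pairs determine the variance, and also the mean squared $L^2$ discrepancy [Hickernell 1996]. Owen [2003] compared such alternatives. He cautioned that they might lose the central limit theorem, and he suggested that the nested permutations might be produced by hashing.

The caution proved justified. Linearly scrambled nets can have strongly non-normal errors on smooth integrands, a feature that median estimators exploit [Pan and Owen 2023; Pan 2024]. Hashed and other compact scrambles were developed by Laine and Karras [2011], Burley [2020] and Ahmed et al. [2023]. Friedel and Keller [2002] save memory by generating permutations only when they are needed. We know of no earlier scramble with a short seed that is proved to reproduce the error distribution of nested uniform scrambling.

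Our construction draws on the theory of pseudorandom generators. The closest results are those of Meka and Zuckerman [2013], Gopalan et al. [2010] and Gopalan et al. [2018]. They imitate the distribution function of a sum of independent terms, using a seed whose length is nearly logarithmic in the number of terms. The terms of $\hat I$ are not independent. Each involves $dK$ permutations, shared with other terms along $d$ different trees. One can apply such a generator separately at each level of each tree, but level $k$ has $b^{k-1}$ inputs, and the seeds then total at least a multiple of $dK^2$ bits. To reach $O(dK)$ we must spend only a constant number of bits per level on average.

We do this by reusing seeds, as in Impagliazzo et al. [1994] and Nisan and Zuckerman [1996]. The usual analysis charges an error at every node where a seed is reused. Here a whole level of nodes is charged only once. The reason is that maximal correlation does not grow under independent replication [Witsenhausen 1975]. A saving of similar size was obtained by other means, for permutation branching programs with one accepting state, by Hoza et al. [2021]. This step gives $O(dK\log(dK/\epsilon))$ bits. The logarithm is removed by treating many levels together and recycling the bits that scramble them.

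The paper is arranged as follows. Section 2 defines scrambles, gives an example that no binary matrix scramble can handle, and states the main theorem together with lower bounds. Section 3 develops a distance between random arrays and two bounds for it. Section 4 constructs the scramble and proves the theorem. Section 5 gives consequences for confidence intervals, limit laws and discrepancy. Section 6 concludes with some open problems.

## 2. SCRAMBLING AND STORAGE

Fix an integer $b\ge2$ and let $\mathbb Z_b=\{0,\dots,b-1\}$. Words over $\mathbb Z_b$ are added digit by digit modulo $b$. Logarithms are in base 2. The letter $C$ denotes a positive constant that depends at most on $b$ and may change from one use to the next. The Kolmogorov distance between real random variables is
$$\kappa(X,Y)=\sup_{t\in\mathbb R}\bigl|\Pr(X\le t)-\Pr(Y\le t)\bigr|.$$

### 2.1 Nested maps

*Definition 2.1.* A *nested map* of depth $D\le\infty$ is a map $\tau$ from $\mathbb Z_b^D$ to itself of the form $\tau(u)_k=\pi_{u_1\dots u_{k-1}}(u_k)$, where each $\pi_{u_1\dots u_{k-1}}$ is a permutation of $\mathbb Z_b$. In the *nested uniform* map $\tau^*$ these permutations are independent and uniformly distributed.

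The nested maps of a given depth form a group, and $\tau^*$ is uniformly distributed on it. Thus $\theta\circ\tau^*$ and $\tau^*\circ\theta$ are nested uniform for any fixed nested map $\theta$.

*Definition 2.2.* A *scramble* of $[0,1)^d$ applies $d$ independent random nested maps of infinite depth to the digit sequences of the $d$ coordinates. Its first $K$ digits *require at most $r$ bits* if the restrictions of these maps to depth $K$ are determined by a seed that is uniformly distributed on a set of at most $2^r$ elements.

When a number has two expansions we use the terminating one. We write $x_i$ and $\hat I$ for the points and estimate under the scramble being studied, and $x_i^*$ and $\hat I^*$ for those under nested uniform scrambling. A nested map permutes the $b$-adic intervals of each length. Hence every scramble that makes each $x_i$ uniform preserves $(t,m,d)$–nets and $(t,d)$–sequences with probability one.

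### 2.2 Example

Take $b=2$, $d=1$ and the points $a_i=i/n$ with $n=2^m$. Let $f(x)$ be digit $m+1$ of $x$. Under nested uniform scrambling these digits are independent, so $n\hat I^*$ is binomial with parameters $n$ and $1/2$.

Under an affine matrix scramble, $f(x_i)$ is an affine function modulo 2 of the digits of $i$. Therefore $\hat I\in\{0,1/2,1\}$. The distribution function of $\hat I$ is constant on $[0,1/2)$, while that of $\hat I^*$ rises by $1/2-o(1)$ there. So
$$\kappa(\hat I,\hat I^*)\ge 1/4-o(1)$$
as $m\to\infty$, whatever the distribution of the matrix. This covers digital shifts and the random linear, $i$-binomial and striped scrambles compared in Owen [2003].

### 2.3 Upper and lower bounds

THEOREM 2.3. *Let $b\ge2$, $d\ge1$ and $0<\epsilon\le1/2$. There is a scramble of $[0,1)^d$ in base $b$, depending only on $b$, $d$ and $\epsilon$, with the following properties.*

(i) *For every $K\ge1$ its first $K$ digits require at most*
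$$C\,d\Bigl(K+\sqrt{K\log^3(d/\epsilon)}\Bigr)\tag{1}$$
*bits. Any one coordinate of a point can be scrambled to $K$ digits from the seed in time polynomial in $K$ and $\log(d/\epsilon)$.*

(ii) *Every pair of scrambled points has exactly the joint distribution that it has under nested uniform scrambling.*

(iii) *For all $n\ge1$, all $a_0,\dots,a_{n-1}\in[0,1)^d$ and all measurable $f_0,\dots,f_{n-1}:[0,1)^d\to\mathbb R$,*
$$\kappa\Bigl(\sum_{i=0}^{n-1}f_i(x_i),\ \sum_{i=0}^{n-1}f_i(x_i^*)\Bigr)\le\epsilon.\tag{2}$$
*In particular $\kappa(\hat I,\hat I^*)\le\epsilon$.*

The proof is completed in Section 4.4. The points need not be a net, and (2) requires neither smoothness nor moments. By (ii), the estimate is unbiased for $f\in L^1$ and has the nested uniform variance for $f\in L^2$, and the mean squared $L^2$ discrepancy is unchanged.

If $\log(d/\epsilon)\le K^{1/3}$ then (1) is $O(dK)$, the storage of a digital shift. If $\log(d/\epsilon)=O(K)$ then (1) is $O(dK^2)$, the storage of random linear scrambling. For fixed $d$ and $K\ge\log_b n$, the second case allows $\epsilon$ to be any fixed negative power of $n$.

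The next result shows that the order $dK$ cannot be lowered, even if unbiasedness is given up. It also shows that the Kolmogorov distance cannot be replaced by total variation.

PROPOSITION 2.4. *Let $x_0^*,\dots,x_{n-1}^*$ be a nested uniform scramble of $a_0,\dots,a_{n-1}$. Let $x_0,\dots,x_{n-1}\in[0,1)^d$ be any random points whose first $K$ digits, taken together, have at most $2^r$ possible values.*

(a) *If $\kappa(\hat I,\hat I^*)\le1/2$ for all bounded measurable $f$, then $r\ge dK\log b-\log n-1$.*

(b) *If the $a_i$ are a $(0,m,d)$–net in base $b$ and $K>m$, then for some bounded $f$ the total variation distance between $\hat I$ and $\hat I^*$ is at least $1-2^rb^{-n}$.*

**Proof:** For (a), at most $n2^r$ of the $b$-adic cubes of side $b^{-K}$ can ever contain one of the $x_i$. Let $f$ be the indicator of their union. Then $\hat I=1$ always, and so
$$1/2\le\Pr(\hat I^*=1)\le\Pr(f(x_0^*)=1)\le n2^rb^{-dK}.$$

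For (b), let $z$ be the first coordinate of $x$, and let $f(x)$ be digit $m+1$ of $z$ multiplied by $b^{\lfloor b^mz\rfloor}$. Then $n\hat I^*$ is uniform on $\{0,\dots,b^n-1\}$, while $\hat I$ takes at most $2^r$ values. □

Taking $n=1$ in (a) shows that any scramble with property (iii) needs at least $dK\log b-1$ bits.

## 3. COMPARING SUMS

A scramble uses the same small random device at every node of a level. We need a measure of the quality of such a device that does not deteriorate when many independent copies contribute to one sum. The constants in this section are absolute.

### 3.1 A distance between arrays

An *array* $U=(U_i)$ is a finite family of random variables, each with finitely many possible values.

*Definition 3.1.* For arrays $U$ and $V$ with the same index set, let
$$\rho(U,V)=\sup\ \kappa\Bigl(\sum_{\nu=1}^N\sum_i g_{\nu i}(U_i^\nu),\ \sum_{\nu=1}^N\sum_i g_{\nu i}(V_i^\nu)\Bigr).$$
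Here $U^1,\dots,U^N$ are independent copies of $U$, and $V^1,\dots,V^N$ are independent copies of $V$. The supremum is over all $N\ge1$ and all real functions $g_{\nu i}$.

The distance $\rho$ depends only on the two distributions, and it satisfies the triangle inequality.

LEMMA 3.2. *In each of the following cases $\rho(U',V')\le\rho(U,V)$.*

(a) *$U'$ lists the entries of $M$ independent copies of $U$, and $V'$ lists those of $M$ independent copies of $V$.*

(b) *$U'_j=F_j(U_{i(j,W)},W)$ and $V'_j=F_j(V_{i(j,W)},W)$ for fixed functions $F_j$ and $i(\cdot,\cdot)$, where $W$ has finitely many values and is independent of $U$ and of $V$.*

**Proof:** In case (a), $N$ copies of $U'$ are $NM$ copies of $U$. In case (b), condition on the $N$ copies of $W$ and collect the terms that involve the same entry of the same copy of $U$ or $V$. The two sums then have the form in Definition 3.1, with the same functions on both sides. Now average over the copies of $W$. □

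In (b) each new entry may depend on only one old entry, together with independent side information.

### 3.2 Two correlated seeds

A random element $e$ of a finite abelian group is *$\lambda$-biased* if $|E(\chi(e))|\le\lambda$ for every nontrivial character $\chi$. The sandwiching step in the next proof is a two-term version of the monotonicity argument of Meka and Zuckerman [2013].

LEMMA 3.3. *Let $s$, $s'$ and $e$ be independent elements of a finite abelian group $G$, with $s$ and $s'$ uniform and $e$ $\lambda$-biased for some $\lambda>0$. Then*
$$\rho\bigl((s,s+e),(s,s')\bigr)\le2\lambda^{2/3}.$$

**Proof:** We may assume $\lambda\le1$. A nontrivial character of $G^N$ is a product of characters of $G$, at least one of them nontrivial. So $N$ independent copies of $e$ form a $\lambda$-biased element of $G^N$, with the same $\lambda$. After replacing $G$ by $G^N$, it is enough to compare $g_1(s)+g_2(s+e)$ with $g_1(s)+g_2(s')$ for arbitrary $g_1,g_2:G\to\mathbb R$.

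Let $\mu$ be the uniform probability measure on $G$. For $H,F\subseteq G$, expansion in characters, the Cauchy–Schwarz inequality and Parseval's identity give
$$\bigl|\Pr(s\in H,\ s+e\in F)-\mu(H)\mu(F)\bigr|\le\lambda\sqrt{\mu(H)(1-\mu(H))\,\mu(F)(1-\mu(F))}\le\frac\lambda2\sqrt{\mu(H)}.\tag{3}$$

Fix $t$, and put $F_z=\{z'\in G: g_1(z)+g_2(z')\le t\}$ for $z\in G$. These sets are totally ordered by inclusion. Divide $[0,1]$ into $M$ intervals of length $1/M$, and partition $G$ into at most $M$ nonempty classes $H_l$ according to which interval contains $\mu(F_z)$. Let $F_l^+$ be the largest $F_z$ with $z\in H_l$. By (3),
$$\Pr(s+e\in F_s)\le\sum_l\Bigl(\mu(H_l)\mu(F_l^+)+\frac\lambda2\sqrt{\mu(H_l)}\Bigr)\le\Pr(s'\in F_s)+\frac1M+\frac{\lambda\sqrt M}2.$$
The smallest $F_z$ in each class gives the matching lower bound. Take $M=\lceil\lambda^{-2/3}\rceil\le2\lambda^{-2/3}$. □

### 3.3 Buckets

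The second device hashes the indices into buckets and uses four-wise independence within each bucket. It is the generator of Meka and Zuckerman [2013], which Gopalan et al. [2010] analyze under fourth moment conditions. We need a bound free of moment conditions. We get one by separating large from small values, in the manner of Le Cam [1965].

We use the following inequality of Esseen [1968]; see also Petrov [1995, Chapter 2]. If $X_i$ are independent and $X_i'$ is an independent copy of $X_i$, then
$$\sup_t\Pr\Bigl(t\le\sum_iX_i\le t+1\Bigr)\le C\Bigl(\sum_iE\min\bigl((X_i-X_i')^2,1\bigr)\Bigr)^{-1/2}.\tag{4}$$

LEMMA 3.4. *Let $y=(y_i)$ and $h=(h_i)$ be arrays, and call $h_i$ the bucket of index $i$. Suppose that $\Pr(h_i=h_j)\le1/T$ for all $i\ne j$, where $T\ge1$. Suppose that conditionally on $h$, each $y_i$ has its unconditional distribution, the parts of $y$ in different buckets are mutually independent, and any four or fewer entries within a bucket are independent. Let $y^*$ have independent entries with the same marginal distributions as $y$. Then*
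$$\rho(y,y^*)\le C\,T^{-1/17}.$$

**Proof:** Independent copies of $(y,h)$, given disjoint sets of buckets, together satisfy the same hypotheses. So it suffices to bound $\kappa(S,S^*)$, where $S=\sum_iZ_i$ with $Z_i=g_i(y_i)$, and $S^*=\sum_ig_i(y_i^*)$. By subtracting constants we arrange that $0$ is a median of $Z_i$ and that $\Pr(Z_i=0)>0$.

Put $R=T^{8/17}$ and $\eta=R^{3/8}\ge1$. Fix a smooth nonincreasing function $\psi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, and let $\psi_t(x)=\psi((x-t)/\eta)$. We claim that after multiplying all the $g_i$ by one positive constant,
$$\sum_iv_i\le R,\qquad\text{where } v_i=E\min(Z_i^2,1),\tag{5}$$
and
$$\kappa(S,S^*)\le\sup_t\bigl|E\psi_t(S)-E\psi_t(S^*)\bigr|+C\eta R^{-1/2}.\tag{6}$$

As the multiplier grows, $\sum_iv_i$ increases continuously from 0 to $\sum_i\Pr(Z_i\neq0)$. If this limit is at most $R$, take the multiplier so large that the finitely many possible values of $S$ and $S^*$ are more than $\eta$ apart. For each such value $t$, the function $\psi_t$ agrees with the indicator of $(-\infty,t]$ on all possible values, and (6) follows.

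Otherwise choose the multiplier to give equality in (5). Since 0 is a median, $\Pr(|Z_i-Z_i'|>x)\ge\Pr(|Z_i|>x)/2$ for an independent copy $Z_i'$ and all $x\ge0$. By (4), $S^*$ falls in any interval of length $\eta$ with probability at most $C\eta R^{-1/2}$. Because $\psi_{t-\eta}\le1_{(-\infty,t]}\le\psi_t$, we again have (6).

Now let $B_i$ be the indicator of $|Z_i|>1$, let $\mu_i=E(Z_i\mid B_i=0)$, and write
$$Z_i=\mu_i+J_i+Y_i,\qquad J_i=(Z_i-\mu_i)B_i,\qquad Y_i=(Z_i-\mu_i)(1-B_i).$$
Then $E(Y_i)=0$, $|Y_i|\le2$, $B_iY_i=0$ and $E(Y_i^2)+E(B_i)\le v_i$.

Take $y^*$ independent of $(y,h)$. Condition on $h$, and replace the entries of $y$ by those of $y^*$ one bucket at a time. For the bucket being replaced, let $J$, $Y$ and $B$ be the sums of $J_i$, $Y_i$ and $B_i$ over that bucket. Let $V=\sum_iv_i$ and $P=\sum_{i\ne j}v_iv_j$, also over that bucket. Conditionally on the other buckets, we must bound the change in $E\varphi(J+Y)$, where $\varphi$ is a translate of $\psi_t$. The function $\varphi$ and its first two derivatives are bounded by $C$, and $|\varphi'''|\le C\eta^{-3}$. Define
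$$\Phi=\varphi(0)+\varphi'(0)Y+\tfrac12\varphi''(0)Y^2+\sum_iB_i\Bigl(\varphi(J_i)-\varphi(0)+\bigl(\varphi'(J_i)-\varphi'(0)\bigr)Y\Bigr).$$
This is a sum of terms that each involve at most two entries. Its mean is therefore unchanged by the replacement. Moreover
$$|\varphi(J+Y)-\Phi|\le C\bigl(\eta^{-3}|Y|^3+BY^2+B(B-1)\bigr).\tag{7}$$
For $B=0$ this is Taylor's theorem at 0. For $B=1$ we have $\Phi=\varphi(J)+\varphi'(J)Y+\varphi''(0)Y^2/2$, and it follows from Taylor's theorem at $J$. For $B\ge2$ the left side is at most $CB(1+Y^2)$, and $B\le B(B-1)$.

Both before and after the replacement, four-wise independence and $B_iY_i=0$ give
$$E(BY^2)+E(B(B-1))=\sum_{i\ne j}E(B_i)\bigl(E(Y_j^2)+E(B_j)\bigr)\le P,$$
as well as $E(Y^2)\le V$ and $E(Y^4)\le4V+3P$. Hence $E|Y|^3\le\sqrt{V(4V+3P)}\le2V+P$. By (7), this bucket changes the expectation by at most $C(\eta^{-3}V+P)$.

Sum over the buckets and average over $h$. The values of $V$ sum to at most $R$, and the sum of the values of $P$ has mean at most $R^2/T$. So (6) yields
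$$\kappa(S,S^*)\le C\bigl(R\eta^{-3}+R^2/T+\eta R^{-1/2}\bigr),$$
and each of the three terms in parentheses equals $T^{-1/17}$. □

## 4. SPLITTING AND RECYCLING

Our scramble carries a seed down the tree. At each stage it reads some digits, permutes them using the current seed, and passes on a slightly shorter seed that depends on the digits it has read.

### 4.1 Random symbols

Small departures from uniformity would accumulate over the nodes of a level, so we need exactly uniform permutations and digits. Let $A=\prod_{p\le b}GF(p)$, the product being over primes, and call the elements of $A$ *symbols*. A symbol takes at most $C$ bits, and for $b=2$ it is one bit. Since $b!$ divides $|A|^b$, a uniform permutation of $\mathbb Z_b$ can be computed from $b$ uniform symbols. So can a uniform digit.

Let $\mathcal R_w$ be the ring $\prod_{p\le b}GF(p^w)$. After choosing bases we identify its additive group with $A^w$. We use two standard constructions.

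The first gives four-wise independence. Choose up to $2^w$ elements $\xi_i\in\mathcal R_w$ whose components are distinct at each prime. The values at the $\xi_i$ of a uniformly random polynomial of degree at most 3 over $\mathcal R_w$ are uniform and four-wise independent. The polynomial takes $4w$ symbols.

The second is a version of the powering construction of Alon et al. [1992]. For a *label* $y=(\alpha,\beta)\in\mathcal R_w^2=A^{2w}$, let $e(y)\in A^r$ consist of the first $r$ symbols of $(\alpha,\alpha\beta,\dots,\alpha\beta^{r-1})$. If $y$ is uniform then
$$e(y)\text{ is } r2^{-w}\text{-biased}.\tag{8}$$
To see this, note that a character of $A^r$ evaluated at $e(y)$ is a product of independent factors, one for each prime. A nontrivial factor has the form $\exp\bigl(2\pi\sqrt{-1}\,\mathrm{Tr}(\alpha_pQ(\beta_p))/p\bigr)$, where $Q$ is a nonzero polynomial over $GF(p^w)$ of degree less than $r$. Its mean is $\Pr(Q(\beta_p)=0)\le rp^{-w}$.

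### 4.2 Splitters

A random nested map $\tau$ of finite depth $D$ is regarded as the array $(\tau(u))_{u\in\mathbb Z_b^D}$. This gives a meaning to $\rho(\tau,\tau^*)$.

*Definition 4.1.* A *splitter* of depth $D$, output length $r$ and cost $\ell$ maps each seed in $A^{r+\ell}$ to a nested map $\tau$ of depth $D$ and strings $s_u\in A^r$, $u\in\mathbb Z_b^D$. It has *error at most* $\delta$ if, for a uniform seed,
$$\rho\Bigl(\bigl((\tau(u),s_u)\bigr)_u,\ \bigl((\tau^*(u),s_u^*)\bigr)_u\Bigr)\le\delta.$$
In the second array, called the *ideal* one, $\tau^*$ and the $s_u^*$ are all independent and uniform.

LEMMA 4.2. *Suppose that one splitter has depth $D_1$, output length $r+\ell_2$, cost $\ell_1$ and error at most $\delta_1$, and that another has depth $D_2$, output length $r$, cost $\ell_2$ and error at most $\delta_2$. Running the second on each output string of the first gives a splitter of depth $D_1+D_2$, output length $r$, cost $\ell_1+\ell_2$ and error at most $\delta_1+\delta_2$.*

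**Proof:** Write $\tau'[s]$ and $s'_v[s]$ for the outputs of the second splitter on seed $s$. The combined splitter sends the concatenated word $uv$ to the word $\tau(u)\,\tau'[s_u](v)$ and the string $s'_v[s_u]$. The map on words is nested.

Entry $uv$ is a function of entry $u$ of the first splitter. By Lemma 3.2(b), making the first splitter ideal moves the combined array by at most $\delta_1$. The second splitter is now run on $b^{D_1}$ independent uniform seeds. By Lemma 3.2(a), followed by (b) with $W=\tau^*$, making all these runs ideal moves the array by at most $\delta_2$. The result is the ideal array of depth $D_1+D_2$. □

The next lemma is the main step. It uses a string $s$ to permute $D$ digits and then hands all of $s$ on for further use, so that the length of $s$ does not count towards the cost.

LEMMA 4.3. *Let the following be independent:*

- *a uniform $s\in A^r$, which determines a nested map $\theta_s$ of depth $D$ with $\rho(\theta_s,\tau^*)\le\delta_1$;*
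- *an array of labels $y_u\in A^{2w}$, $u\in\mathbb Z_b^D$, computed from $\ell$ uniform symbols and within $\rho$-distance $\delta_2$ of independent uniform labels;*
- *a uniform $c\in\mathbb Z_b^D$, computed from $bD$ uniform symbols.*

*Then*
$$\tau(u)=\theta_s(u)+c,\qquad s_u=s+e(y_u)\tag{9}$$
*is a splitter of depth $D$, output length $r$, cost $\ell+bD$ and error at most*
$$\delta_1+\delta_2+2b^D(r2^{-w})^{2/3}.\tag{10}$$

**Proof:** We change the array $\bigl((\tau(u),s_u)\bigr)_u$ into the ideal one in three steps.

First make the labels independent and uniform. By Lemma 3.2(b) with $W=(s,c)$, this moves the array by at most $\delta_2$.

Next take the words $u$ in turn, and replace $s+e(y_u)$ by an independent uniform $s_u^*$. When $u$ is being treated, put $c'=\theta_s(u)+c$. Because $c$ is uniform, $c'$ is independent of $s$, the labels and the $s_v^*$ taken together. Let $W$ consist of $c'$ and all the $y_v$ and $s_v^*$ with $v\ne u$. Entry $u$ of the array is $(c',s+e(y_u))$, a function of $s+e(y_u)$ and $W$. For $v\ne u$, entry $v$ consists of the word $\theta_s(v)-\theta_s(u)+c'$ and either $s+e(y_v)$ or $s_v^*$. So it is a function of $s$ and $W$.

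Lemma 3.2(b) therefore applies to the two-entry arrays $(s,s+e(y_u))$ and $(s,s_u^*)$. By (8) and Lemma 3.3, this replacement moves the array by at most $2(r2^{-w})^{2/3}$. There are $b^D$ replacements.

The entries are now $(\theta_s(u)+c,s_u^*)$. Finally replace $\theta_s$ by $\tau^*$. By Lemma 3.2(b), with $W$ consisting of $c$ and the $s_u^*$, this moves the array by at most $\delta_1$. Since $\tau^*+c$ is nested uniform, the result is ideal. □

PROPOSITION 4.4. *For $D\ge1$, $r\ge b$ and $0<\delta\le1/2$ there is a splitter of depth $D$, output length $r$, error at most $\delta$ and cost at most $CD\log((r+D)/\delta)$.*

**Proof:** Apply Lemma 4.3 with depth 1. Let $\theta_s$ be a uniform permutation computed from the first $b$ symbols of $s$, and let the $b$ labels be independent and uniform. Then $\delta_1=\delta_2=0$ and the cost is $2bw+b\le3bw$.

Combine $D$ such splitters by Lemma 4.2, ending with output length $r$. All the output lengths are at most $r+3bwD$. The total cost is at most $3bwD$, and the total error is at most
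$$2bD\bigl((r+3bwD)2^{-w}\bigr)^{2/3}.$$
This is at most $\delta$ for $w=\lceil C\log((r+D)/\delta)\rceil$ with $C$ large enough. □

### 4.3 Linear storage

Proposition 4.4 spends a logarithmic number of symbols on each digit, nearly all of them on labels. We now use Lemma 4.3 with large $D$. This calls for a cheap way to produce $b^D$ labels.

LEMMA 4.5. *Let $w\ge1$ and $0<\delta\le1/2$. An array of up to $2^w$ elements of $A^w$, within $\rho$-distance $\delta$ of independent uniform elements, can be computed from at most $C(w+\log^2(1/\delta))$ uniform symbols.*

**Proof:** Let $k\ge1$ be the least integer for which the bound in Lemma 3.4, with $T=b^k$, is at most $\delta/2$. Then $k\le C\log(1/\delta)$. The buckets are the words of $\mathbb Z_b^k$. A random polynomial of degree at most 3 over $\mathcal R_{w+bk}$ assigns uniform, pairwise independent buckets $h_i$ to the indices. This takes $4(w+bk)$ symbols.

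Independently of $h$, give each bucket $v$ a string $s_v\in A^{4w+b}$. Read its first $4w$ symbols as a polynomial $Q_v$ of degree at most 3 over $\mathcal R_w$, and set $y_i=Q_{h_i}(\xi_i)$. If the $s_v$ were independent and uniform, Lemma 3.4 would put $y$ within $\delta/2$ of independent uniform elements.

Instead take the $s_v$ from the splitter of Proposition 4.4 with depth $k$, output length $4w+b$ and error at most $\delta/2$. By Lemma 3.2(b) with $W=h$, this moves $y$ by at most $\delta/2$. The total number of symbols is at most
$$C\bigl(w+k+k\log((w+k)/\delta)\bigr)\le C\bigl(w+\log^2(1/\delta)\bigr).\qquad\square$$

PROPOSITION 4.6. *Let $K\ge1$, $0<\delta\le1/2$ and $L=\log(K/\delta)$. A nested map $\tau$ of depth $K$ with $\rho(\tau,\tau^*)\le\delta$ can be computed from at most $C(K+\sqrt{KL^3})$ uniform symbols.*

**Proof:** By Lemma 3.2(b), we may take a splitter of depth at least $K$ and discard its output strings and any digits after the $K$th. If $L\ge K$, then Proposition 4.4 with $r=b$ uses at most $CKL\le C\sqrt{KL^3}$ symbols, and we are done.

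Suppose that $L<K$. Set
$$D=\lceil\sqrt{KL}\rceil,\qquad H=\lceil K/D\rceil,\qquad\delta'=\delta/(3K)=2^{-L}/3.$$
Then $1\le L\le D\le K$ and $H\le\min(K,2K/D)$. Let $w=C_1D$, where the integer $C_1\ge\log b$ is chosen below. Until that choice is made, the constants $C$ do not depend on $C_1$.

Proposition 4.4 gives a nested map of depth $D$, within $\delta'$ of nested uniform, from $r_0\le CDL$ symbols. For any string $s$ of length at least $r_0$, let $\theta_s$ be this map computed from the first $r_0$ symbols of $s$. Lemma 4.5 gives $b^D$ labels in $A^{2w}$, within $\delta'$ of independent uniform labels. So for each $r\ge r_0$, Lemma 4.3 gives a splitter of depth $D$ and output length $r$. Its cost $\ell$ does not depend on $r$ and satisfies $\ell\le C(w+L^2)$.

Combine $H$ of these splitters, with output lengths $r_0+(H-1)\ell,\dots,r_0+\ell,r_0$. Since $K\le2^L\le2^D$, each output length is at most $CwK^3\le Cw2^{3D}$. The last term of (10) is therefore at most
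$$2b^D\bigl(CC_1D\,2^{(3-C_1)D}\bigr)^{2/3}.$$
Choose $C_1$, depending only on $b$, so that this is at most $2^{-3D}$ for all $D\ge1$. As $2^{-3D}\le\delta'$, each splitter has error at most $3\delta'$. By Lemma 4.2 the combination has depth $HD\ge K$ and error at most $3H\delta'\le\delta$. Its seed has length
$$r_0+H\ell\le C\Bigl(DL+\frac KD(D+L^2)\Bigr)\le C\bigl(K+\sqrt{KL^3}\bigr).\qquad\square$$

### 4.4 The complete scramble

It remains to pass to infinite depth, to make the distribution of pairs exact, and to combine the coordinates.

**Proof of Theorem 2.3:** For $j\ge0$ let $\tau_j$ be independent maps from Proposition 4.6, with depth $2^j$ and error at most $\delta_j=2^{-j-1}\epsilon/d$. Define a nested map $\tau$ of infinite depth by
$$\tau(u)_k=\tau_j(u_1\dots u_{2^j})_k,\qquad j=\lceil\log k\rceil.$$
If every $\tau_j$ were nested uniform, then $\tau$ would be nested uniform. Restrict $\tau$ to a depth that is a power of 2, and replace the finitely many relevant $\tau_j$ by nested uniform maps, one at a time. Each entry of $\tau$ involves just one entry of $\tau_j$. So Lemma 3.2(b), with $W$ consisting of the other maps, shows that at every such depth
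$$\rho(\tau,\tau^*)\le\sum_j\delta_j\le\epsilon/d.\tag{11}$$

Next define a version of $i$-binomial scrambling that works in every base:
$$\omega(u)_k=c_k+\pi_k(u_k)+\sum_{l=1}^{k-1}g_{k-l}(u_l)\pmod b.$$
Here the $c_k$ are uniform digits, the $\pi_k$ are uniform permutations, and the $g_k$ are uniform functions from $\mathbb Z_b$ to $\mathbb Z_b$. They are independent of each other and of $\tau$. Our scramble applies an independent copy of $\tau\circ\omega$ to each coordinate.

To prove (i), put $L=\log(d/\epsilon)\ge1$, so that $\log(2^j/\delta_j)=2j+1+L$. The first $K$ digits of $\omega$ require at most $CK$ bits. Those of $\tau$ require at most
$$C\sum_{j=0}^{\lceil\log K\rceil}\Bigl(2^j+2^{j/2}(2j+1+L)^{3/2}\Bigr)\le C\bigl(K+\sqrt{KL^3}\bigr)$$
bits. Multiplying by $d$ gives (1).

To scramble one word we follow one path through the splitters. Each stage of the path evaluates (9) for a single $u$. The values $\theta_s(u)$ and $y_u$ each need at most one path through a splitter from Proposition 4.4, and $y_u$ also needs two polynomial evaluations. All the strings and field degrees have size polynomial in $K$ and $L$. The fields can be constructed deterministically in time polynomial in their degree and characteristic [Shoup 1990]. This proves (i).

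To prove (ii), let $u$ and $u'$ be infinite words. Because of the $c_k$, the word $\omega(u)$ is uniform and independent of $\Delta=\omega(u)-\omega(u')$. If $u=u'$ there is nothing more to check. Otherwise let $l$ be the first position at which they differ. Then $\Delta_k=0$ for $k<l$, and $\Delta_l=\pi_l(u_l)-\pi_l(u_l')$ is uniform on the nonzero digits. For $k>l$, the digit $\Delta_k$ is $g_{k-l}(u_l)-g_{k-l}(u_l')$ plus terms involving only $\pi_k$ and $g_1,\dots,g_{k-l-1}$. It is therefore uniform and independent of the earlier digits of $\Delta$.

This is exactly the distribution of the pair under $\tau^*$. Applying the independent nested map $\tau$ leaves that distribution unchanged. The coordinates are independent, so (ii) follows. In particular each $x_i$ is uniform, and with probability one its coordinates have unique expansions.

To prove (iii), note first that (11) also holds for $\tau\circ\omega$. This follows from Lemma 3.2(b), with $W$ the restriction of $\omega$, because $\tau^*\circ\omega$ is nested uniform.

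Suppose that each $f_i$ depends only on the first $K$ digits of each coordinate, where $K$ is a power of 2. Replace the maps for the $d$ coordinates by nested uniform maps, one at a time. Conditionally on the other $d-1$ maps, $f_i(x_i)$ is a function of a single entry of the map being replaced. So $\sum_if_i(x_i)$ has the form in Definition 3.1 with $N=1$, and the replacement moves its distribution function by at most $\epsilon/d$. This gives (2) for such $f_i$.

A measurable $f_i$ is a limit in measure of such step functions. Since every $x_i$ and $x_i^*$ is uniform, the corresponding sums converge in probability to the two sums in (2). The bound $\epsilon$ passes to the limit at every common continuity point of the two distribution functions. It extends to all $t$ by right continuity. □

## 5. INTERVALS, LIMIT LAWS AND DISCREPANCY

Throughout this section the $x_i$ come from the scramble of Theorem 2.3.

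### 5.1 Finite samples

Many statistics used in practice are not averages, but their distributions are controlled by those of averages.

COROLLARY 5.1. *Fix any rule $a_0,\dots,a_{n-1}$ and any measurable $f$.*

(a) *Any order statistic of $f(x_0),\dots,f(x_{n-1})$ is within Kolmogorov distance $\epsilon$ of its nested uniform counterpart. So is the ratio $\sum_if(x_i)/\sum_ig(x_i)$, for any measurable $g>0$.*

(b) *Let $f\in L^1$ and $q>0$. Let $\bar I$ and $S^2$ be the sample mean and sample variance of $R\ge2$ independent replicates of $\hat I$. The probability that $\bar I\pm qS/\sqrt R$ covers $I$ is within $2R\epsilon$ of the same probability under nested uniform scrambling.*

**Proof:** The $k$th smallest value is at most $t$ exactly when $\sum_i1\{f(x_i)>t\}\le n-k$. The ratio is at most $t$ exactly when $\sum_i(f-tg)(x_i)\le0$. So (a) follows from (2).

In (b), coverage is the event $R(\bar I-I)^2\le q^2S^2$. With all but one replicate fixed, this is a polynomial inequality of degree at most 2 in the remaining one. Its solution set is an interval or the complement of one. Replacing that replicate by a nested uniform replicate changes the probability by at most $2\epsilon$. Do this $R$ times. □

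### 5.2 Limit laws

Let $D_n$ be the $L^2$ discrepancy of the $x_i$ in the form used by Owen [2003], that is, the worst case error for the reproducing kernel $\prod_{j=1}^d(2-\max(z_j,z_j'))$. Let $D_n^*$ be the same quantity for the $x_i^*$.

COROLLARY 5.2. *Consider a sequence of rules and measurable integrands indexed by $n$, scrambled with tolerances $\epsilon_n\to0$. Let $\alpha_n\in\mathbb R$ and $\beta_n>0$.*

(a) *$(\hat I-\alpha_n)/\beta_n$ converges in distribution if and only if $(\hat I^*-\alpha_n)/\beta_n$ does, and the limits agree. The same holds for the joint distribution of a fixed number of such estimates computed from one scramble.*

(b) *$D_n/\beta_n$ converges in distribution if and only if $D_n^*/\beta_n$ does, and the limits agree.*

**Proof:** The distance $\kappa$ is unaffected by a common change of location and scale, which gives the first claim. A linear combination of estimates is a sum of the kind in (2), so the joint statement follows by the Cramér–Wold device.

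For (b), let $f$ be a continuous centered Gaussian process whose covariance is the kernel above, independent of the scrambles. Given the points, $\hat I-I$ is normal with mean 0 and variance $D_n^2$. Given $f$, equation (2) applies. Hence $\kappa(D_nZ,D_n^*Z)\le\epsilon_n$, where $Z$ is an independent standard normal variable.

If $D_n^*/\beta_n$ converges in distribution to $Y$, then $D_nZ/\beta_n$ converges in distribution to $YZ$. Taking characteristic functions gives
$$E\exp\bigl(-t^2D_n^2/(2\beta_n^2)\bigr)\to E\exp(-t^2Y^2/2)$$
for all $t$. The continuity theorem for Laplace transforms shows that $D_n/\beta_n$ converges in distribution to $Y$. The converse is proved in the same way. □

As an example, fix $d$ and $b\ge\max(d,2)$. Let $f\in C^{d+1}[0,1]^d$, with $\partial^df/\partial x_1\cdots\partial x_d$ not identically zero. For $(0,m,d)$–nets in base $b$, the standard deviation $\sigma_n$ of $\hat I^*$ has exact order $n^{-3/2}(\log n)^{(d-1)/2}$, and $(\hat I^*-I)/\sigma_n$ is asymptotically standard normal [Owen 1997; Loh 2003].

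Take $\epsilon_n=2^{-m^{1/3}}$. By Corollary 5.2, $(\hat I-I)/\sigma_n$ is asymptotically standard normal too. Truncating the points to $K=2m$ digits changes $\hat I$ by $O(n^{-2})=o(\sigma_n)$. So this central limit theorem holds for a scramble that uses $O(\log n)$ random bits in all.

## 6. CONCLUSIONS

Nested uniform scrambling draws a number of permutations that is exponential in the number of digits. Very little of that randomness is visible in the distribution function of any one estimate. For a fixed base, and $\log(d/\epsilon)\le K^{1/3}$, a constant multiple of the storage for a digital shift reproduces every such distribution function to within $\epsilon$. No method can do so with a smaller order of storage. Thus nested scrambling can be implemented by hashing, in this distributional sense, without assuming that the hash function is truly random.

The guarantee has limits. It is an absolute bound on probabilities, and says little about events much rarer than $\epsilon$. Moments beyond the second need not agree, and the distribution of the star discrepancy is not covered. Because the scramble imitates nested uniform scrambling, it gives up the faster convergence that medians can attain under linear scrambling.

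We have not optimized the constants or their dependence on $b$, and we make no claim about speed at present machine precisions. The simpler construction in Proposition 4.4, which uses $O(K\log(K/\delta))$ bits per coordinate for error $\delta$, is the natural one to try first.

Two questions remain open. The first is whether an explicit scramble can attain $O(dK+\log(1/\epsilon))$ bits, which would allow a tolerance polynomially small in $n$ with linear storage. The second is whether linear storage can also reproduce the distribution of the maximum error over a large class of integrands, such as the one defining the star discrepancy.
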